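# A Minimax Bound for Kronecker-factorized Preconditioners: Cube Roots Are Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

*The AdaBK optimizer is derived from a guide function that scores Kronecker-factorized preconditioners. It does not minimize this function. Like Shampoo, it keeps two marginal statistics $L$ and $R$ of the gradients and takes their roots. In this paper, we ask how close any rule based on these statistics can come to the best Kronecker preconditioner. For an $m\times n$ layer, we prove that the optimal worst-case ratio of the associated regret bounds is $\Theta(\min\{\sqrt m,\sqrt n,(mn)^{1/6}\})$, and we determine it for tensors of every order and shape. On a $d\times d$ layer, the exponent $1/4$ of Shampoo and the exponent $1/2$ of AdaBK both have ratio $\Theta(d^{1/2})$. The exponent $1/3$ attains the optimal $\Theta(d^{1/3})$, which the extra statistics of SOAP cannot improve. The dampening of AdaBK reaches only $\Theta(d^{4/9})$ under its best tuning, whereas a tuning-free dampening is optimal. Finally, we show that the polynomial gap is specific to marginal statistics: a one-pass additive sketch of nearly the same size has polylogarithmic ratio.*

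## 1. Introduction

Full-matrix AdaGrad [5] preconditions the gradient with the square root of $M=\sum_t g_tg_t^\top$, which is too large to store for a deep neural network (DNN). KFAC [17] and Shampoo [11] use one Kronecker product per layer instead. Shampoo accumulates $L=\sum_tG_tG_t^\top$ and $R=\sum_tG_t^\top G_t$ from the gradient matrices and uses $L^{1/4}\otimes R^{1/4}$. Later versions tune the exponent or set it to $1/2$ [2, 18]. One-sided Shampoo [1, 23] uses $L^{1/2}\otimes I$. EKFAC [9] and SOAP [22] also record the diagonal of the second moment in the eigenbasis of the two factors.

Yong, Sun and Zhang [24] proposed to derive such preconditioners by minimizing a *guide function* over a cone of matrices. Up to scaling, the same objective underlies AdaReg [10] and the whitening criterion of PSGD [14]; see also [16]. Over the Kronecker cone, Yong *et al.* minimize an upper bound that depends on two small matrices only, and obtain the AdaBK preconditioner $L^{1/2}\otimes R^{1/2}$. This step raises a question: *how much of the optimum is lost, and how much of that loss is unavoidable once only $L$ and $R$ are kept?*

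Existing analyses do not answer it. Morwani *et al.* [18] show that $L\otimes R$ is one power iteration towards the best Frobenius approximation of $M$, and is proportional to $M$ when $M$ is a Kronecker product. Lin *et al.* [15] and Liu *et al.* [16] derive stationarity equations for several Bregman divergences, one of which is equivalent to the guide function. Solving those equations for the guide function requires gradients reweighted by the current factors. For a rule based on $L$ and $R$ on a $d\times d$ layer, the best worst-case ratio that we can extract from earlier work is $\sqrt d$, for one-sided Shampoo. We know of no lower bound that applies to all rules.

We answer the question up to a constant. The upper bound follows from a dimension-free trace inequality, which singles out the $(k+1)$-th root for tensors of order $k$. The lower bound hides a block of gradients whose location does not affect the marginals. We then find the exact order of the ratio for every exponent and for the optimally tuned dampening of AdaBK. Finally, we construct additive statistics that avoid the lower bound. Earlier sketched optimizers such as [6] compress $L$ and $R$, while our sketch records information that they omit.

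**Notation system.** A layer has shape $d_1\times\cdots\times d_k$ with all $d_i\ge2$, and $N=\prod_id_i$. For $J\subseteq\{1,\dots,k\}$, we write $N_J=\prod_{i\in J}d_i$. When $k=2$, the shape is $m\times n$ and $g_t=\mathrm{vec}(G_t)$ is vectorized by rows. The symbol $\succeq$ denotes the positive semidefinite order, and $X^*$ is the conjugate transpose. For a subspace $U$, the matrix $U^\perp$ is the orthogonal projector onto its orthogonal complement. The constants in $O(\cdot)$, $\Theta(\cdot)$ and $\gtrsim$ are absolute.

## 2. Background

### 2.1. The Guide Function

Let $g_1,\dots,g_T\in\mathbb R^N$ be batch or per-sample gradients, and let $M=\sum_tg_tg_t^\top\ne0$. The guide function of [24] is $\sum_tg_t^\top S^{-1}g_t$, under the constraint $\mathrm{Tr}(S)\le1$. We use its scale-invariant form and its optimal value on the Kronecker cone:

$$
F_M(S)=\mathrm{Tr}(S)\,\mathrm{Tr}(S^{-1}M),\qquad F^\star(M)=\inf_{S_1,\dots,S_k\succ0}F_M(S_1\otimes\cdots\otimes S_k).\tag{1}
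$$

The link with regret is direct for a fixed preconditioner. If $w_1=0$ and $w_{t+1}=w_t-\eta S^{-1}g_t$, then the standard mirror descent bound is

$$
\sum_tg_t^\top(w_t-u)\le\frac{u^\top Su}{2\eta}+\frac\eta2\,\mathrm{Tr}(S^{-1}M).
$$

Averaging the right side over comparators with $\mathbb E\,uu^\top=I$ and minimizing over $\eta$ gives $\sqrt{F_M(S)}$. We therefore define the **ratio** of a preconditioner $S\succ0$ as

$$
\rho(S;M)=\sqrt{F_M(S)/F^\star(M)}.\tag{2}
$$

We do not use the regret theorem of [24] for time-varying minimizers. The usual analysis of such methods needs the minimizers to increase with $t$, which can fail on the Kronecker cone [23].

### 2.2. Marginal Statistics

Let $M_J$ be the partial trace of $M$ over the axes outside $J$. The **marginals** of $M$ are $L_i=M_{\{i\}}$. For $k=2$, they are the matrices $L$ and $R$ above. Whenever a root of $L_i$ is inverted, we assume $L_i\succ0$. Otherwise one first restricts axis $i$ to the range of $L_i$, which loses no gradient.

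AdaBK works with per-sample gradients $g_t=\delta_t\otimes x_t$ and stores $\sum_t\delta_t\delta_t^\top$ and $\sum_tx_tx_t^\top$. These are the marginals when $\delta_t$ and $x_t$ are unit vectors. Section 4 treats general norms.

**Lemma 1.** *(a) [5, 24] If $A\succeq0$ and $S\succ0$, then $\mathrm{Tr}(S)\mathrm{Tr}(S^{-1}A)\ge(\mathrm{Tr}A^{1/2})^2$. If $A\succ0$, equality holds at $S=A^{1/2}$.*

*(b) For nonempty $J$, we have $F^\star(M_J)\le F^\star(M)$. In particular, $\mathrm{Tr}M\le(\mathrm{Tr}L_i^{1/2})^2\le F^\star(M)$.*

Part (a) is the Cauchy–Schwarz inequality. For (b), normalize each $S_i$ to trace one and use $S_i^{-1}\succeq I$ for $i\notin J$.

## 3. A General Minimax Bound for Marginal Statistics

### 3.1. The Minimax Bound

Our main tool is a lower bound on $F^\star$ that involves no optimization. All theorems are proved in the **supplementary materials** below.

**Theorem 1.** *For every $k\ge1$ and every $M\succeq0$ with positive definite marginals,*

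$$
\Big[\mathrm{Tr}\Big(M\,\big(L_1\otimes\cdots\otimes L_k\big)^{-\frac1{k+1}}\Big)\Big]^{k+1}\le F^\star(M).\tag{3}
$$

Equality holds for $M=I$. No independence, commutativity or rank assumption is made on the gradients. To state the minimax bound, define

$$
\Lambda=\max_{J\neq\emptyset}N_J^{1/(|J|+1)},\qquad \Gamma=\sqrt N/\Lambda .\tag{4}
$$

A **marginal rule** is any map, possibly randomized, whose input consists of $L_1,\dots,L_k$, the diagonal of $M$, and the diagonal of $M$ in a product eigenbasis of the $L_i$. Its output may be any positive definite $N\times N$ matrix.

**Theorem 2.** *(a) Let $J$ attain the maximum in Eq. (4). Put $S_i=L_i^{1/(|J|+1)}$ for $i\in J$ and $S_i=I$ otherwise. Then, for every $M$,*

$$
\rho(S_1\otimes\cdots\otimes S_k;M)\le\Gamma.
$$

*(b) For every marginal rule, there is an $M$ on which its output $S$ satisfies*

$$
\mathbb E\,\rho(S;M)^2\ge\frac{\Gamma^2}{2\cdot12^k}.
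$$

*This $M$ is generated by gradients that are Kronecker products of unit vectors.*

For a fully-connected layer, or an unfolded convolutional layer, we have

$$
\Gamma=\min\{\sqrt m,\ \sqrt n,\ (mn)^{1/6}\}.\tag{5}
$$

Suppose that $m\le n$. If $n\le m^2$, the preconditioned gradient $L^{-1/3}GR^{-1/3}$ is minimax optimal up to a constant. If $n\ge m^2$, the one-sided $GR^{-1/2}$ is. For a tensor with $k$ equal sides $d$, the optimal rule takes the $(k+1)$-th root on every axis, and $\Gamma=d^{k(k-1)/(2k+2)}$.

**Theorem 2** also determines the ratio of SOAP with exact statistics. Its preconditioner is the square root of the diagonal of $M$ in the product eigenbasis. When this diagonal is positive, **Lemma 1** shows that it minimizes $F_M$ among all matrices diagonal in that basis. These include the matrix in (a), so its ratio is at most $\Gamma$. It is also a marginal rule, so (b) applies to it.

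### 3.2. The Choice of Exponent

The next theorem shows that no other common exponent is optimal on square layers.

**Theorem 3.** *Let $m=n=d\ge4$ and $0\le\alpha\le1/2$. Then*

$$
\sup_M\rho(L^\alpha\otimes R^\alpha;M)=\Theta\big(d^{\max\{1-2\alpha,\ \alpha\}}\big).\tag{6}
$$

*For $\alpha>1/2$, the supremum is infinite.*

A small exponent spends too much trace on rare directions. A large exponent takes too long a step when a rare row and a rare column occur together. The two standard exponents lie on opposite sides of $1/3$ and have the same worst-case order $\sqrt d$.

## 4. Detailed Implementation

We now examine three design choices: the weighting of the statistics, the dampening, and the statistics themselves.

**Statistics Weighting.** For $g_t=\delta_t\otimes x_t$, the marginals are

$$
L=\sum_t\|x_t\|^2\delta_t\delta_t^\top,\qquad R=\sum_t\|\delta_t\|^2x_tx_t^\top .
$$

The weights are cheap to compute, and they are necessary in the worst case. Consider the sample $(\delta,x)=(e_i,e_j)$, together with $(e_{i'},0)$ for all $i'\ne i$ and $(0,e_{j'})$ for all $j'\ne j$. Both unweighted statistics equal $I$, and $F^\star=1$. The average of $F_M(S)$ over $(i,j)$ is $\mathrm{Tr}(S)\mathrm{Tr}(S^{-1})/(mn)\ge mn$. Hence no rule based on the unweighted statistics beats the ratio $\sqrt{mn}$, which $S=I$ already guarantees.

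**Dampening Strategy.** AdaBK dampens each factor in proportion to its largest eigenvalue:

$$
S^{\epsilon}=\big(L+\epsilon\lambda_{\max}(L)I\big)^{1/2}\otimes\big(R+\epsilon\lambda_{\max}(R)I\big)^{1/2}.\tag{7}
$$

We compare it with adding to each square root its own mean eigenvalue:

$$
S^{\mathrm{tr}}=\bigotimes_{i=1}^k\Big(L_i^{1/2}+\frac{\mathrm{Tr}L_i^{1/2}}{d_i}I\Big).\tag{8}
$$

**Theorem 4.** *(a) For $m=n=d\ge4$, we have $\inf_{\epsilon\ge0}\sup_M\rho(S^\epsilon;M)=\Theta(d^{4/9})$. This order is attained at $\epsilon=d^{-5/3}$.*

*(b) For every shape and every $M$,*

$$
\rho(S^{\mathrm{tr}};M)\le2^{k/2}\min\big\{\Gamma,\ \rho(L_1^{1/2}\otimes\cdots\otimes L_k^{1/2};M)\big\}.
$$

Dampening was introduced in [24] for numerical stability. Part (a) shows that it helps by a power of $d$ even in exact arithmetic, although no tuning of Eq. (7) is optimal. Eq. (8) has no hyper-parameter and is minimax optimal for all shapes, up to a factor depending only on $k$. When $M$ is itself a Kronecker product, its ratio is at most $2^{k/2}$.

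**Sketched Statistics.** Marginals are convenient because they are additive. They are accumulated in one pass, without reference to the current preconditioner, and they can be summed across workers. One may suspect that the gap in **Theorem 2** is the price of additivity with about $d^2$ memory. **Algorithm 1** shows that it is not.

Let $m=n=d$. Let $\mathcal D$ consist of $0$ and the powers of two smaller than $d$. Put $\bar a=\max\{a,1\}$ and $c=192$. For each $(a,b)\in\mathcal D^2$, the algorithm finds about $a$ left directions and $b$ right directions whose joint removal leaves little gradient energy. All Gaussian variables in it are independent, centered and circular complex.

> **Algorithm 1: Kronecker Preconditioner from an Additive Sketch**
>
> **Input:** a stream $G_1,\dots,G_T$ and a number of repetitions $q$. **Output:** $S_1\otimes S_2$.
>
> 1. Accumulate $L$ and $R$. For $a,b\in\mathcal D$, set $U_{0b}=V_{a0}=\{0\}$. Let $U_{a0}$ be spanned by the top $a$ eigenvectors of $L$, and $V_{0b}$ by the top $b$ eigenvectors of $R$.
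> 2. In each of $q$ independent repetitions, accumulate $Y_0=\sum_t\xi_{t0}G_t$ with standard Gaussian $\xi_{t0}$. In the same pass, for all $1\le a\le b$ in $\mathcal D$:
>    - Draw $\Omega_1,\dots,\Omega_{b/a}\in\mathbb C^{ca\times d}$ with Gaussian entries of variance $1/(ca)$.
>    - Accumulate $X_j=\sum_t\xi_{tj}\Omega_jG_t$ with fresh standard Gaussian $\xi_{tj}$, and stack the $X_j$ vertically into $X$.
>    - After the pass, let $V'$ be the range of $X^*$. Let $U$ and $V''$ be spanned by the top $\min\{28ca,d\}$ left and right singular vectors of $Y_0V'^\perp$. Put $V=V'+V''$.
>
>    For $a>b\ge1$, do the same with $G_t^\top$ and exchange the two sides.
> 3. For $a,b\ge1$, let $U_{ab}$ be the sum of the $q$ spaces $U$ and their complex conjugates. Define $V_{ab}$ likewise.
> 4. Put $U_a=\sum_{a'\le a}\sum_bU_{a'b}$ and $V_b=\sum_{b'\le b}\sum_aV_{ab'}$. Return the real matrices
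>
> $$S_1=\Big(\sum_{a\in\mathcal D}\bar a\,U_a^\perp\Big)^{-1},\qquad S_2=\Big(\sum_{b\in\mathcal D}\bar b\,V_b^\perp\Big)^{-1}.$$

**Theorem 5.** *Let $0<\beta<1$ and $q=\lceil\log_{8/5}(|\mathcal D|^2/\beta)\rceil$. The statistics of Algorithm 1 occupy $O(qd^2\log d)$ numbers. For every fixed gradient sequence, with probability at least $1-\beta$,*

$$
\rho(S_1\otimes S_2;M)=O(q\log^2d).\tag{9}
$$

## 5. Comparisons

Table 1 collects the results for square layers. For the one-sided rule, **Lemma 1** gives $F_M(L^{1/2}\otimes I)=d(\mathrm{Tr}L^{1/2})^2\le dF^\star$. This is tight for $M=I\otimes\mathrm{Diag}(1,\gamma,\dots,\gamma)$ as $\gamma\to0$.

Table 1. Worst-case ratio to the best Kronecker preconditioner on a $d\times d$ layer, with exact statistics.

| Preconditioner | Ratio |
|---|---|
| $I$ (SGD) | $\Theta(d)$ |
| $L^{1/4}\otimes R^{1/4}$ (Shampoo) | $\Theta(d^{1/2})$ |
| $L^{1/2}\otimes I$ (one-sided Shampoo) | $\Theta(d^{1/2})$ |
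| $L^{1/2}\otimes R^{1/2}$ (AdaBK) | $\Theta(d^{1/2})$ |
| Eq. (7) with the best $\epsilon$ | $\Theta(d^{4/9})$ |
| SOAP | $\Theta(d^{1/3})$ |
| $L^{1/3}\otimes R^{1/3}$, or Eq. (8) | $\Theta(d^{1/3})$ |
| Best possible marginal rule | $\Theta(d^{1/3})$ |
| Algorithm 1, constant $\beta$ | $O(\log^2d\,\log\log d)$ |

These are worst-case statements about the criterion in Eq. (1), and we report no training experiments. They are not lower bounds on the regret of time-varying optimizers. Nor do they improve the regret bounds of [1, 23] over a spectral-norm ball, which measure the comparator differently. Methods that reweight gradients by the current factors [14, 15, 16] are not marginal rules. We have not optimized the constants, and those of **Algorithm 1** are too large for present layer sizes.

## 6. Conclusion

We determined how well the Kronecker-constrained guide function can be minimized from marginal statistics. On a square layer the optimal ratio is $\Theta(d^{1/3})$. It is attained by cube roots, and also by square roots with a trace-based dampening. An additive sketch of nearly the same size reduces the ratio to a polylogarithm. Whether such a sketch can reach a constant ratio remains open.

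# Supplementary Materials

## A. Proof of Theorem 1

We first treat a commuting case. We then remove that assumption by asymptotic spectral pinching, a method from quantum information theory [13, 21]. Related minimizations of Rényi divergences, and the use of marginals in place of their minimizers, are studied in [3, 20].

Put $\theta=1/(k+1)$ and $Q(M)=\mathrm{Tr}\big(M\bigotimes_iL_i^{-\theta}\big)$. Fix $S=\bigotimes_iS_i$ with $S_i\succ0$. We must show that $Q(M)^{k+1}\le F_M(S)$.

**Step 1: each $S_i$ commutes with $L_i$.** Choose a common orthonormal eigenbasis on each axis, with eigenvalues $s_i(y)$ and $\lambda_i(y)$. Let $p(x)\ge0$, for $x=(x_1,\dots,x_k)$, be the diagonal entries of $M$ in the product basis. By the definition of the partial trace, $\sum_{x:\,x_i=y}p(x)=\lambda_i(y)$. Hölder's inequality with $k+1$ equal exponents gives

$$
Q(M)=\sum_x\Big(\frac{p(x)}{\prod_is_i(x_i)}\Big)^{\theta}\prod_{i=1}^k\Big(\frac{p(x)s_i(x_i)}{\lambda_i(x_i)}\Big)^{\theta}
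\le\mathrm{Tr}(S^{-1}M)^\theta\prod_{i=1}^k(\mathrm{Tr}S_i)^\theta=F_M(S)^\theta .
$$

**Step 2: general $S_i$.** For an integer $\nu\ge1$, regard $M^{\otimes\nu}$ as a matrix with $k$ axes of sizes $d_i^\nu$. Its marginals are $L_i^{\otimes\nu}$, so $Q(M^{\otimes\nu})=Q(M)^\nu$. The matrix $L_i^{\otimes\nu}$ has at most $v_i=(\nu+1)^{d_i}$ distinct eigenvalues. Let $E$ range over its spectral projectors, and put

$$
\widetilde S_i=\sum_EE\,S_i^{\otimes\nu}E .
$$

This matrix commutes with $L_i^{\otimes\nu}$ and has trace $(\mathrm{Tr}S_i)^\nu$. Applying Cauchy–Schwarz to $y=\sum_EEy$ in the norm induced by $S_i^{\otimes\nu}$ gives $S_i^{\otimes\nu}\preceq v_i\widetilde S_i$. Hence $\widetilde S_i^{-1}\preceq v_i(S_i^{-1})^{\otimes\nu}$. By Step 1,

$$
Q(M)^{\nu(k+1)}\le F_{M^{\otimes\nu}}\Big(\bigotimes_i\widetilde S_i\Big)\le(\nu+1)^{d_1+\cdots+d_k}F_M(S)^\nu .
$$

Take $\nu$-th roots and let $\nu\to\infty$. ∎

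## B. Proof of Theorem 2

**Upper bound.** Scale $M$ so that $F^\star(M)=1$. For $0\le\alpha\le1/2$, concavity and **Lemma 1** give

$$
\mathrm{Tr}L_i^\alpha\le d_i^{1-2\alpha}(\mathrm{Tr}L_i^{1/2})^{2\alpha}\le d_i^{1-2\alpha}.\tag{10}
$$

Let $\theta=1/(|J|+1)$, and let $S$ be the matrix in (a). Then $\mathrm{Tr}S\le NN_J^{-2\theta}=\Gamma^2$. **Theorem 1**, applied to $M_J$, gives

$$
\mathrm{Tr}(S^{-1}M)=\mathrm{Tr}\Big(M_J\bigotimes_{i\in J}L_i^{-\theta}\Big)\le F^\star(M_J)^\theta\le1.\tag{11}
$$

Thus $F_M(S)\le\Gamma^2$.

**Lower bound.** Let $r_i$ be the largest power of two smaller than $d_i$, so that $r_i\ge d_i/2$. Index the standard basis of axis $i$ from $0$. Let $E_i$ project onto $e_0$, and let $\Pi_i$ project onto $\mathrm{span}(e_1,\dots,e_{r_i})$. This span has an orthonormal Hadamard basis, whose vectors have coordinates $\pm r_i^{-1/2}$. Put

$$
\ell_i=\min\{r_i,\lceil(d_i/\Lambda)^2\rceil\}.
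$$

Independently for each $i$, let $P_i$ project onto the span of a uniformly random set of $\ell_i$ Hadamard vectors. Define

$$
M=\bigotimes_{i=1}^k\frac{P_i}{\ell_i}+\sum_{i=1}^kE_1\otimes\cdots\otimes\frac{\Pi_i-P_i}{\ell_i}\otimes\cdots\otimes E_k+\Delta ,\tag{12}
$$

where the fraction in the sum occupies axis $i$, and $\Delta\succ0$ is a fixed diagonal matrix chosen below.

*The input of the rule is not random.* The $i$-th marginal of $M-\Delta$ is

$$
\frac{\Pi_i}{\ell_i}+E_i\sum_{j\ne i}\frac{r_j-\ell_j}{\ell_j}.
$$

It is diagonal and does not depend on the random sets. Choose $\Delta$ with rational entries and $\mathrm{Tr}\Delta\le1/N$, such that every $L_i$ has distinct eigenvalues. This only requires avoiding finitely many hyperplanes. The product eigenbasis is then the standard basis, up to signs and order. The diagonal of $P_i$ equals that of $(\ell_i/r_i)\Pi_i$, so the diagonal of $M$ is not random either. Hence the output $S$ is independent of the $P_i$.

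*Every output has a large average cost.* We have $\mathbb EM\succeq\bigotimes_i(\Pi_i/r_i)$. For each fixed $S$, **Lemma 1**(a) gives

$$
\mathbb E\,F_M(S)\ge\prod_ir_i\ge N/2^k.\tag{13}
$$

*Every realization has a small optimum.* Take $S_i=\frac13(P_i/\ell_i+E_i+I/d_i)$, which has trace one. Its inverse is at most $3\ell_i$ on the range of $P_i$, at most $3$ on the range of $E_i$, and at most $3d_i$ everywhere. Therefore

$$
F^\star(M)\le3^k\Big(\prod_i\ell_i+\sum_i\frac{(r_i-\ell_i)d_i}{\ell_i}+1\Big).
$$

The $i$-th summand vanishes if $\ell_i=r_i$. Otherwise it is at most $d_i^2/\ell_i\le\Lambda^2$. With $J'=\{i:d_i>\Lambda\}$, Eq. (4) gives

$$
\prod_i\ell_i\le2^k\big(N_{J'}/\Lambda^{|J'|}\big)^2\le2^k\Lambda^2 .
$$

Thus $F^\star(M)\le3^k(2^k+k+1)\Lambda^2\le2\cdot6^k\Lambda^2$. Together with Eq. (13), this proves the bound for some realization of the $P_i$.

Finally, Eq. (12) is a positive rational combination of projectors onto products of unit vectors. Multiplying all realizations by one common integer puts them in the form $\sum_tg_tg_t^\top$ with such vectors $g_t$. The argument is unaffected by this scaling. ∎

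## C. Proofs of Theorems 3 and 4

For the upper bounds, we again scale $M$ so that $F^\star(M)=1$.

**Upper bound in Theorem 3.** Let $Q_\alpha=\mathrm{Tr}(M(L\otimes R)^{-\alpha})$. In the product eigenbasis, this is a nonnegative combination of exponentials in $\alpha$, so it is log-convex. **Lemma 1** gives $Q_0\le1$, and **Theorem 1** gives $Q_{1/3}\le1$. By Cauchy–Schwarz,

$$
Q_{1/2}\le\big[\mathrm{Tr}(M(L^{-1}\otimes I))\,\mathrm{Tr}(M(I\otimes R^{-1}))\big]^{1/2}=d .
$$

Hence $Q_\alpha\le d^{\max\{0,6\alpha-2\}}$. By Eq. (10),

$$
F_M(L^\alpha\otimes R^\alpha)\le d^{2-4\alpha}Q_\alpha\le d^{2\max\{1-2\alpha,\alpha\}}.
$$

**Upper bound in Theorem 4(a).** Put $\epsilon=d^{-5/3}$, $\lambda=\lambda_{\max}(L)$, $\mu=\lambda_{\max}(R)$ and $z=\mathrm{Tr}L^{1/2}$. By **Lemma 1**, we have $\lambda,\mu,z\le1$. **Theorem 1** and $R\preceq\mu I$ give

$$
\mu^{1/3}\ge\mathrm{Tr}L^{2/3}\ge\max\{\lambda^{2/3},\ z^{4/3}d^{-1/3}\}.
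$$

It follows that $z\le z^{2/3}\le(d\mu)^{1/6}$ and $\lambda^{1/2}\le\mu^{1/4}\le\mu^{1/6}$. Therefore

$$
\mathrm{Tr}(L+\epsilon\lambda I)^{1/2}\le z+d\sqrt{\epsilon\lambda}\le2(d\mu)^{1/6}.
$$

By symmetry, the other factor has trace at most $2(d\lambda)^{1/6}$. Since $(x+\tau)^{1/2}\ge x^{1/3}\tau^{1/6}$ for $x,\tau\ge0$, **Theorem 1** also gives

$$
\mathrm{Tr}((S^\epsilon)^{-1}M)\le\epsilon^{-1/3}(\lambda\mu)^{-1/6}.
$$

Multiplying the three bounds yields $F_M(S^\epsilon)\le4(d/\epsilon)^{1/3}=4d^{8/9}$.

**Theorem 4(b).** Let $z_i=\mathrm{Tr}L_i^{1/2}\le1$. Dividing the $i$-th factor in Eq. (8) by $z_i$ gives $S_i=L_i^{1/2}/z_i+I/d_i$, which has trace $2$. The inequality $S_i\succeq L_i^{1/2}/z_i$ proves the comparison with the undampened square roots.

For the comparison with $\Gamma$, take $J$ and $\theta$ as in Eq. (11). For $i\notin J$, use $S_i\succeq I/d_i$. For $i\in J$, the scalar inequality $x+y\ge x^{2\theta}y^{1-2\theta}$ gives $S_i\succeq d_i^{2\theta-1}L_i^\theta$. Eq. (11) then yields $F_M(S^{\mathrm{tr}})\le2^kNN_J^{-2\theta}=2^k\Gamma^2$.

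**A family for the lower bounds.** Let $h\in\{0,1\}$, and let $\ell$ be an integer with $1\le\ell\le d/2$. Let $M$ be diagonal, with entries $p(x,y)$ for $0\le x,y<d$. Set

$$
p(0,0)=h,\qquad p(x,y)=\ell^{-4}\ \ (1\le x,y\le\ell),\qquad p(x,0)=p(0,x)=d^{-2}\ \ (\ell<x<d),
$$

and let all other entries vanish. Then $L=R$ is diagonal. Its entries are $\lambda_0=h+(d-1-\ell)/d^2$, the value $\ell^{-3}$ repeated $\ell$ times, and the value $d^{-2}$ repeated $d-1-\ell\ge d/4$ times.

Take $S_1=S_2$ diagonal with entries $\frac13(\mathbf 1_{x=0}+\mathbf 1_{1\le x\le\ell}/\ell+1/d)$. This shows that $F^\star(M)\le9(1+1+2)=36$. On the other hand, every positive function $f$ satisfies

$$
F_M(f(L)\otimes f(R))\ge(\mathrm{Tr}f(L))^2\Big(\frac h{f(\lambda_0)^2}+\frac1{\ell^2f(\ell^{-3})^2}\Big).\tag{14}
$$

**Lower bound in Theorem 3.** Take $f(x)=x^\alpha$, $h=1$ and $\ell=\lfloor d/2\rfloor$. Then $\mathrm{Tr}f(L)\ge d^{1-2\alpha}/4$ and $\lambda_0\le2$. Eq. (14) gives $F_M\gtrsim d^{2-4\alpha}(1+d^{6\alpha-2})$, as required.

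For $\alpha>1/2$, take instead the diagonal $M$ whose nonzero entries are $p(0,0)=1$ and $p(x,x)=\gamma$ for $x\ge1$. As $\gamma\to0$, the optimum stays bounded, while $F_M(L^\alpha\otimes R^\alpha)\ge\gamma^{1-2\alpha}\to\infty$.

**Lower bound in Theorem 4(a).** Take $f(x)=\sqrt{x+\tau}$ with $\tau=\epsilon\lambda_{\max}(L)$.

If $\epsilon\ge d^{-5/3}$, choose $h=1$ and $\ell=\lceil d^{5/9}/4\rceil$. Then $\ell^{-3}\le64\tau$ and $\mathrm{Tr}f(L)\ge d\sqrt\tau$. Eq. (14) gives $F_M\ge d^2/(65\ell^2)\gtrsim d^{8/9}$.

If $\epsilon<d^{-5/3}$, choose $h=0$ and $\ell=\lceil d^{8/9}/4\rceil$. Then $\lambda_{\max}(L)\le64/d$, so $\ell^{-3}+\tau\le128d^{-8/3}$. Also $\mathrm{Tr}f(L)\ge1/4$. Eq. (14) gives $F_M\gtrsim d^{8/3}/\ell^2\gtrsim d^{8/9}$. ∎

## D. Proof of Theorem 5

For subspaces $U,V\subseteq\mathbb C^d$, define

$$
\mathrm{err}(U,V)=\sum_t\|U^\perp G_tV^\perp\|_F^2,\qquad e(a,b)=\min_{\dim U\le a,\ \dim V\le b}\mathrm{err}(U,V).
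$$

We show that the algorithm nearly attains $e(a,b)$ at every scale, and then sum over the scales.

### D.1. Soft Ranks of Gaussian Matrices

For a matrix $X$ with singular values $\sigma_i$, define

$$
\phi(X)=\sum_i\frac{\sigma_i^2}{1+\sigma_i^2},\qquad K(X)=\sum_i\min\{1,\sigma_i^2\}=\min_Z\big(\mathrm{rank}Z+\|X-Z\|_F^2\big).
$$

The last equality is the Eckart–Young theorem. These formulas give:

- $\phi\le K\le2\phi$;
- $K(XC)\le K(X)$ for every contraction $C$;
- $K(X+X')\le2K(X)+2K(X')$ and $K(\sqrt2X)\le2K(X)$.

Part (a) of the next lemma is a resolvent identity obtained by Gaussian integration by parts, as in [12]. We use it as a quantitative form of the principle that a space of low-rank matrices is covered by few left and right directions [8]; compare [19]. Part (b) follows Fernique's argument [7].

**Lemma 2.** *Let $Y=\sum_t\xi_tH_t$, where the $H_t$ are fixed complex matrices and the $\xi_t$ are independent standard complex Gaussians.*

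*(a) With $A=(I+YY^*)^{-1}$ and $B=(I+Y^*Y)^{-1}$,*

$$
\mathbb E\sum_t\|A^{1/2}H_tB^{1/2}\|_F^2=\mathbb E\,\phi(Y).
$$

*(b) If $u>0$ and $\Pr(K(Y)>u)\le1/4$, then $\mathbb EK(Y)\le7u$.*

*(c) If $\Omega\in\mathbb C^{r\times d}$ has independent complex Gaussian entries of variance $1/r$, then $\mathbb EK(\Omega X)\ge\frac12\min\{r,K(X)\}$ for every $X\in\mathbb C^{d\times d}$.*

*Proof.* (a) We have $\phi(Y)=\mathrm{Tr}(YBY^*)=\sum_t\bar\xi_t\mathrm{Tr}(YBH_t^*)$. Integration by parts gives $\mathbb E[\bar\xi_tf]=\mathbb E[\partial f/\partial\xi_t]$ for the Wirtinger derivative. It applies because $YB$ and its derivatives are bounded. Since $\partial Y^*/\partial\xi_t=0$,

$$
\frac{\partial(YB)}{\partial\xi_t}=H_tB-YBY^*H_tB=AH_tB .
$$

Thus $\mathbb E\phi(Y)=\mathbb E\sum_t\mathrm{Tr}(AH_tBH_t^*)$.

(b) Let $Y'$ be an independent copy of $Y$. Then $W_\pm=(Y\pm Y')/\sqrt2$ are also two independent copies. For both signs, $K(Y)\le4K(W_\pm)+2K(Y')$. Hence, for every $v$,

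$$
\Pr(K(Y)>4v+2u)\,\Pr(K(Y')\le u)\le\Pr(K(Y)>v)^2 .
$$

Put $v_0=u$ and $v_{i+1}=4v_i+2u$, so that $v_i\le2\cdot4^iu$. By induction, $\Pr(K(Y)>v_i)\le\frac34\,3^{-2^i}$. Therefore

$$
\mathbb EK(Y)\le u+\sum_{i\ge0}v_{i+1}\Pr(K(Y)>v_i)\le u+6u\sum_{i\ge0}4^i3^{-2^i}\le7u .
$$

(c) Put $\kappa=\min\{r,K(X)\}$. By unitary invariance and right multiplication by a contraction, we may assume that $X=\mathrm{Diag}(\sigma)$, with $0\le\sigma_i\le1$ and $\sum_i\sigma_i^2=\kappa$. For $W=X\Omega^*\Omega X$, we have

$$
\mathbb E\,\mathrm{Tr}W=\kappa,\qquad\mathbb E\,\mathrm{Tr}W^2=\sum_i\sigma_i^4+\kappa^2/r\le2\kappa .
$$

Since $\min\{1,x\}\ge x-x^2/4$, it follows that $\mathbb EK(\Omega X)\ge\kappa/2$. ∎

### D.2. One Scale

**Lemma 3.** *Let $1\le a\le b$ belong to $\mathcal D$. With probability at least $3/8$, one repetition of Step 2 returns $U,V$ with $\mathrm{err}(U,V)\le112c\,e(a,b)$.*

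*Proof.* It suffices to prove the claim with an arbitrary $e'>e(a,b)$ in place of $e(a,b)$, and then let $e'\downarrow e(a,b)$. Rescaling all gradients does not affect the subspaces, so we may assume that $e'=a$.

Put $s=b/a$, and write $X_j=\Omega_jY_j$ with $Y_j=\sum_t\xi_{tj}G_t$. For the analysis, append one more independent block $X_{s+1}$ to $X$, and call the result $X_+$. Let $P$ and $Q$ project onto subspaces that attain $e(a,b)$. Decompose

$$
Y_j=PY_j+(I-P)Y_jQ+(I-P)Y_j(I-Q).
$$

After multiplication by $\Omega_j$ and stacking, the first terms have rank at most $(s+1)a$. The second terms have rank at most $b=sa$. The third terms have expected squared Frobenius norm $(s+1)e(a,b)\le(s+1)a$. Thus

$$
\mathbb E\phi(X_+)\le\mathbb EK(X_+)\le3(s+1)a .
$$

We next use a leave-one-out argument, as in [4]. The numbers

$$
\tau_j=\mathrm{Tr}\big(X_j(I+X_+^*X_+)^{-1}X_j^*\big)
$$

are identically distributed and sum to $\phi(X_+)$. Hence $\mathbb E\tau_{s+1}\le3a$. Let $C=(I+X^*X)^{-1/2}$. Since $I+X_+^*X_+=C^{-2}+X_{s+1}^*X_{s+1}$, we have $\tau_{s+1}=\phi(X_{s+1}C)$. Also $CV'^\perp=V'^\perp$, because $V'^\perp$ projects onto the kernel of $X$. Therefore

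$$
\mathbb EK(\Omega_{s+1}Y_{s+1}V'^\perp)\le\mathbb EK(X_{s+1}C)\le6a .
$$

Put $Y=Y_0V'^\perp$, which has the same law as $Y_{s+1}V'^\perp$. **Lemma 2**(c), applied to $\Omega_{s+1}$, gives $\mathbb E\min\{ca,K(Y)\}\le12a$. Hence $\Pr(K(Y)>ca)\le12/c=1/16$. By Markov's inequality, with probability at least $3/4$ over $X$,

$$
\Pr(K(Y)>ca\mid X)\le1/4 .
$$

Fix such an $X$, and apply **Lemma 2**(a) and (b) with $H_t=G_tV'^\perp$. Both $K(Y)$ and $\sum_t\|A^{1/2}H_tB^{1/2}\|_F^2$ have conditional expectation at most $7ca$. With conditional probability at least $1/2$, both are at most $28ca$.

On this event, at most $28ca$ singular values of $Y$ exceed $1$. Consequently $U^\perp\preceq2A$ and $V''^\perp\preceq2B$. Since $V'^\perp V''^\perp V^\perp=V^\perp$, we obtain

$$
\mathrm{err}(U,V)\le\sum_t\|U^\perp H_tV''^\perp\|_F^2\le4\cdot28ca=112c\,e' .
$$

The event has probability at least $\frac34\cdot\frac12=\frac38$. ∎

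### D.3. Summing over Scales

Enlarging either subspace cannot increase $\mathrm{err}$. If $a=0$ or $b=0$, Step 1 attains $e(a,b)$ exactly. For the other pairs we use **Lemma 3**, transposed when $a>b$. A union bound shows that, with probability at least $1-|\mathcal D|^2(5/8)^q\ge1-\beta$,

$$
\mathrm{err}(U_a,V_b)\le112c\,e(a,b)\quad\text{for all }a,b\in\mathcal D.\tag{15}
$$

We first compare these errors with $F^\star$. Let $S_1',S_2'\succ0$ be any factors of trace one. Order their eigenvectors $u_i$ and $v_j$ by decreasing eigenvalue, so that the corresponding eigenvalues are at most $1/i$ and $1/j$. Put $p(i,j)=\sum_t(u_i^\top G_tv_j)^2$. Then $e(a,b)\le\sum_{i>a,\,j>b}p(i,j)$. Since $\sum_{a\in\mathcal D,\,a<i}\bar a\le2i$,

$$
\sum_{a,b\in\mathcal D}\bar a\bar b\,e(a,b)\le4\sum_{i,j}ij\,p(i,j)\le4F_M(S_1'\otimes S_2').
$$

Taking the infimum and using Eq. (15), the output of the algorithm satisfies

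$$
\mathrm{Tr}\big((S_1\otimes S_2)^{-1}M\big)=\sum_{a,b\in\mathcal D}\bar a\bar b\,\mathrm{err}(U_a,V_b)\le448c\,F^\star(M).\tag{16}
$$

It remains to bound the traces. By construction, $\dim U_{ab}\le58cqa$ and $\dim V_{ab}\le58cqb$. Hence $\dim U_a\le116cq|\mathcal D|a$. The spaces $U_a$ are nested, and $U_0=\{0\}$. Let $U_a^+$ be the next space in this chain, or the whole space if $a$ is the last point of $\mathcal D$. The next grid point is at most $2\bar a$, and $d\le2\bar a$ at the last one. Thus $\dim U_a^+\le232cq|\mathcal D|\bar a$.

On the orthogonal complement of $U_a$ in $U_a^+$, the matrix $S_1$ acts as a scalar no larger than $1/\bar a$. These complements decompose the whole space, so

$$
\mathrm{Tr}S_1\le232cq|\mathcal D|^2 .
$$

The same bound holds for $S_2$. Together with Eq. (16), this gives $F_M(S_1\otimes S_2)=O(q^2\log^4d)\,F^\star(M)$, which is Eq. (9).

Finally, for a pair $a\le b$, the matrices $X_j$ and $\Omega_j$ have $O(bd)$ entries in total. Summing over the dyadic pairs gives $O(d^2\log d)$ entries per repetition. The matrices $Y_0$, $L$ and $R$ add $O(d^2)$. ∎
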